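\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\blkdiag}{blkdiag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Proof of Resilient Distributed Field Recovery\\ under a Sharp Step-Size Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorem of Chen, Kar, and Moura for distributed recovery of a field from noiseless measurements, some of which are corrupted by an adversary. Under their conditions on measurement redundancy and network connectivity, we show that the total error eventually decreases at each step until it falls below a fixed multiple of the saturation threshold, and that it cannot rise above this level again. The proof needs no separate consensus analysis and no outside convergence lemma. The original statement requires one correction: the decay exponents $\tau_1$ of the innovation weight and $\tau_\gamma$ of the threshold must satisfy $\tau_1+\tau_\gamma\le 1$. We prove the theorem on this entire range, with the slightly stronger error bound $O(t^{-\tau_\gamma})$. Outside this range, we show that recovery fails for every field of sufficiently large magnitude.
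\end{abstract}

\section{Introduction}\label{sect:intro}
Networks of sensors or robots often monitor a physical field that is too large for any one device to estimate. Each device observes a few components of the field, needs to know a few more, and learns them by exchanging estimates with its neighbors. When an adversary falsifies some of the observations, these exchanges also spread the false data.

Chen, Kar, and Moura~\cite{CKM} address this problem with a \textit{consensus+innovations} algorithm~\cite{KarMoura} that saturates every innovation at a decaying threshold. The innovation weight decays as $t^{-\tau_1}$ and the threshold as $t^{-\tau_\gamma}$. Their main theorem assumes that the uncompromised measurements are noiseless and sufficiently redundant, and that the agents estimating any given component form a connected subnetwork. It asserts that every agent's error is $o(t^{-\tau_0})$ for all $0\le\tau_0<\tau_\gamma$. Their proof uses six lemmas, three of them taken from other papers. It establishes a rate of consensus and then studies a generalized network average by means of an auxiliary threshold, a matrix perturbation lemma, and a nonlinear scalar recursion.

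We give a proof that follows a single quantity, the Euclidean norm of the errors of all agents together. The redundancy condition makes the innovations reduce this norm, apart from a loss of the order of the threshold and a loss that is \textit{linear} in the disagreement among agents. The consensus term supplies a gain that is \textit{quadratic} in the same disagreement. Completing the square eliminates the disagreement, so we never have to estimate it.

The theorem cannot be proved exactly as printed. The hypotheses of~\cite{CKM} allow $\tau_1+\tau_\gamma>1$, and we show that the assertion is false for every such choice. We prove it for all remaining choices, that is, whenever $\tau_1+\tau_\gamma\le1$, and we add no other assumption.

Prior work on saturated innovations includes estimation of a common parameter~\cite{SAGE}, field estimation with noise and random links~\cite{SAFE}, and optimization under gradient attacks~\cite{YuKar}. Reference~\cite{SAFE} is the closest to~\cite{CKM}. Both~\cite{SAFE} and~\cite{YuKar} prove consensus first and treat the network average afterwards, and both already assume the strict inequality $\tau_1+\tau_\gamma<1$. We do not treat their stochastic models. The model in which agents estimate different components comes from~\cite{CIRFE}.

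The ingredients of our proof also have earlier sources. Comparing the $\ell_1$ mass of the uncompromised and compromised measurements is the basis of $\ell_1$ decoding in secure estimation~\cite{Fawzi}. References~\cite{Ganesh,Roy} use this comparison to control the inner product between the error and a sign-based update at a central server; our Lemma~\ref{lem:margin} is a saturated, networked version of that estimate. Expanding the squared distance to a sharp minimum is classical for subgradient methods~\cite{Polyak}, and~\cite{ChenGarcia} uses sharpness in a network by applying it to the average state. We view the consensus term as a quadratic penalty, as in~\cite{YuanLingYin}, and we extend an inequality off the consensus subspace by the Lipschitz argument of exact penalization~\cite{Clarke}. Our contribution is to combine these ideas into a direct proof and to determine the exact range of $\tau_\gamma$ for which the theorem holds.

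Section~\ref{sect:background} fixes the model. Section~\ref{sect:algorithm} describes the algorithm and states the results, which we prove in Section~\ref{sect:analysis} from two lemmas. Section~\ref{sect:examples} gives examples, Section~\ref{sect:conclusion} concludes, and the appendix proves the lemmas.

\textit{Notation}: We write $\norm{\cdot}$ for the Euclidean norm and its induced matrix norm, $[v]_m$ for entry $m$ of a vector $v$, and $v_{\cI}$ for the restriction of $v$ to an index set $\cI$. Entries of $v_{\cI}$ keep their original labels $m\in\cI$. The saturation function is $\sat(z)=\max(-1,\min(1,z))$. The neighbors of vertex $n$ in a graph form the set $\Omega_n$. The Laplacian of a connected undirected graph is symmetric and positive semidefinite, and its kernel consists of the constant vectors.

\section{Background}\label{sect:background}
We work in the model of~\cite{CKM}. There are $N$ agents and an unknown field $\theta^*\in\mathbb{R}^M$. The scalar measurements are indexed by $\{1,\dots,P\}$, which is partitioned into sets $\cP_1,\dots,\cP_N$. Agent $n$ holds
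\begin{equation}
 y^{(p)}=h_p^\intercal\theta^*+a^{(p)},\qquad \norm{h_p}=1,\qquad p\in\cP_n .
\end{equation}
The attack values $a^{(p)}$ are arbitrary. The compromised set $\cA=\{p: a^{(p)}\ne0\}$ is unknown to the agents, and $\cN$ denotes its complement. Define
\begin{equation}
 \cG_{\cN}=\sum_{p\in\cN}h_ph_p^\intercal,\qquad
 \Delta_{\cA}=\max_{\sigma\in[-1,1]^{\cA}}\Big\lVert\sum_{p\in\cA}\sigma_ph_p\Big\rVert ,
\end{equation}
with $\Delta_\cA=0$ if $\cA$ is empty.

Agent $n$ estimates the components in its \textit{interest set} $\cI_n\subseteq\{1,\dots,M\}$, which contains the support of $h_p$ for every $p\in\cP_n$. Communication takes place over a fixed, simple, undirected graph $G$ on the agents. For each component $m$, the set $\cJ_m=\{n:m\in\cI_n\}$ is assumed to be nonempty and to induce a connected subgraph of $G$. We denote the Laplacian of this subgraph by $L_m$.

\section{Resilient Distributed Field Recovery}\label{sect:algorithm}
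\subsection{Algorithm Description}\label{sect:description}
The algorithm of~\cite{CKM} uses the sequences
\begin{equation}\label{eqn:weights}
 \alpha_t=\frac{a}{(t+1)^{\tau_1}},\qquad
 \beta_t=\frac{b}{(t+1)^{\tau_2}},\qquad
 \gamma_t=\frac{\Gamma}{(t+1)^{\tau_\gamma}},
\end{equation}
where $a,b,\Gamma,\tau_\gamma>0$ and $0<\tau_2<\tau_1<1$. Reference~\cite{CKM} also assumes $\tau_\gamma<\tau_1-\tau_2$, which we will not need.

Agent $n$ holds a state $x_n(t)\in\mathbb{R}^{\cI_n}$, with $x_n(0)=0$. At time $t$ it receives its neighbors' states and computes, for each $p\in\cP_n$, an innovation and a gain,
\[
 z_p(t)=y^{(p)}-(h_p)_{\cI_n}^\intercal x_n(t),\qquad k_p(t)=\min\big(1,\gamma_t/|z_p(t)|\big),
\]
with $k_p(t)=1$ if $z_p(t)=0$. For each $m\in\cI_n$, it then sets
\begin{equation}\label{eqn:update}
 [x_n(t+1)]_m=[x_n(t)]_m-\beta_t\sum_{l\in\Omega_n\cap\cJ_m}\big([x_n(t)]_m-[x_l(t)]_m\big)
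 +\alpha_t\sum_{p\in\cP_n}k_p(t)z_p(t)[h_p]_m .
\end{equation}
This is the update (7) of~\cite{CKM} written entrywise. The message censorship step of that paper amounts to restricting the first sum to neighbors in $\cJ_m$.

\subsection{Main Result: Algorithm Performance}
We measure performance by the total error
\[
 r_t=\Big(\sum_{n=1}^N\norm{x_n(t)-\theta^*_{\cI_n}}^2\Big)^{1/2}.
\]
The resilience condition of~\cite{CKM} is
\begin{equation}\label{eqn:resilience}
 \lambda_{\min}(\cG_\cN)>\Delta_\cA .
\end{equation}
When it holds, we define the positive constants
\[
 c=\frac{\lambda_{\min}(\cG_\cN)-\Delta_\cA}{\sqrt N},\qquad C=\frac{P}{c}.
\]

\begin{theorem}\label{thm:main}
In the setting of Sections~\ref{sect:background} and~\ref{sect:description}, suppose that~\eqref{eqn:resilience} holds and that $\tau_1+\tau_\gamma\le1$. Then $r_t\le C\gamma_t$ for all sufficiently large $t$. In particular,
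\begin{equation}\label{eqn:rate}
 \lim_{t\to\infty}(t+1)^{\tau_0}\norm{x_n(t)-\theta^*_{\cI_n}}=0
 \quad\text{for every agent $n$ and every $0\le\tau_0<\tau_\gamma$.}
\end{equation}
\end{theorem}

Theorem~1 of~\cite{CKM} asserts~\eqref{eqn:rate} without the hypothesis $\tau_1+\tau_\gamma\le1$. The next result shows that this hypothesis cannot be relaxed for any network. It also identifies the individual runs for which~\eqref{eqn:rate} holds without it.

\begin{proposition}\label{prop:converse}
In the same setting, suppose that~\eqref{eqn:resilience} holds and that $\tau_1+\tau_\gamma>1$, so that $S=\sum_{t\ge0}\alpha_t\gamma_t$ is finite.
\begin{enumerate}
\item[(i)] If $\max_m|[\theta^*]_m|>PS$, then $x_n(t)$ does not converge to $\theta^*_{\cI_n}$ for some agent $n$.
\item[(ii)] There is a time $T$, independent of $\theta^*$ and of the attack values on $\cA$, such that~\eqref{eqn:rate} holds if and only if $r_t\le C\gamma_t$ for at least one $t\ge T$.
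\end{enumerate}
\end{proposition}

\section{Performance Analysis}\label{sect:analysis}
Assume~\eqref{eqn:resilience} throughout. The analysis has three steps. We write one recursion for all of the errors, bound the change of $r_t$ in one iteration, and compare $r_t$ with $C\gamma_t$.

Let $\bu_t$ be the vector with entries $[x_n(t)]_m-[\theta^*]_m$, indexed by the pairs $(n,m)$ with $m\in\cI_n$, so that $r_t=\norm{\bu_t}$. Group these entries by $m$ and put $\bL=\blkdiag(L_1,\dots,L_M)$. By connectivity, $\ker\bL$ consists of the vectors whose $(n,m)$ entries equal $[v]_m$ for a single $v\in\mathbb{R}^M$. Let $\delta_t$ be the distance from $\bu_t$ to $\ker\bL$.

Let $\bh_p$ be the vector whose $(n,m)$ entry is $[h_p]_m$ if $p\in\cP_n$ and $0$ otherwise. The support assumption gives $\norm{\bh_p}=1$, and it gives $z_p(t)=-\bh_p^\intercal\bu_t$ for $p\in\cN$. Set $\eta_t=\alpha_t\gamma_t$ and $s_p(t)=\sat(-z_p(t)/\gamma_t)$. Since $k_p(t)z_p(t)=-\gamma_ts_p(t)$, the update~\eqref{eqn:update} becomes
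\begin{equation}\label{eqn:error}
 \bu_{t+1}=\bu_t-\beta_t\bL\bu_t-\eta_t\bg_t,\qquad \bg_t=\sum_{p=1}^Ps_p(t)\bh_p .
\end{equation}
We have $|s_p(t)|\le1$ for every $p$, and hence $\norm{\bg_t}\le P$. For $p\in\cN$, we also have $s_p(t)=\sat(\bh_p^\intercal\bu_t/\gamma_t)$.

\begin{lemma}\label{lem:margin}
For every $t\ge0$,
\[
 \bu_t^\intercal\bg_t\ge c\,r_t-2P\delta_t-\tfrac14P\gamma_t .
\]
\end{lemma}
\noindent Thus $-\bg_t$ is a descent direction for the error unless the error is small relative to the disagreement or the threshold. The consensus term in~\eqref{eqn:error} compensates for the disagreement, which leads to a bound that involves only $r_t$.

\begin{lemma}\label{lem:step}
There is a time $T$, independent of $\theta^*$ and of the attack values on $\cA$, such that
\begin{equation}\label{eqn:step}
 r_{t+1}\le\max(r_t,C\gamma_t)-\tfrac12c\,\eta_t\qquad\text{for all }t\ge T.
\end{equation}
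\end{lemma}
\noindent Neither lemma restricts $\tau_1+\tau_\gamma$. Both are proved in full in the appendix.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $\tau_1<1$, we have $0\le\gamma_t-\gamma_{t+1}\le\tau_\gamma\gamma_t/(t+1)=o(\eta_t)$. Increase $T$ so that $C\gamma_t-\frac12c\eta_t\le C\gamma_{t+1}$ for all $t\ge T$. By~\eqref{eqn:step}, if $r_t\le C\gamma_t$ at one time $t\ge T$, then the same holds at all later times. If there is no such time, then $r_{t+1}\le r_t-\frac12c\eta_t$ for all $t\ge T$, and summing gives
\begin{equation}\label{eqn:tail}
 r_t\ge\frac c2\sum_{j\ge t}\eta_j\qquad\text{for all }t\ge T .
\end{equation}
This is impossible when $\tau_1+\tau_\gamma\le1$, because the series diverges.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
(i) Choose $m$ with $|[\theta^*]_m|>PS$ and sum~\eqref{eqn:update} over $n\in\cJ_m$. The consensus terms cancel, so $\sum_{n\in\cJ_m}[x_n(t)]_m$ starts at $0$ and changes by at most $P\eta_t$ at step $t$. It therefore stays in $[-PS,PS]$ and cannot tend to $|\cJ_m|[\theta^*]_m$.

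(ii) The proof of Theorem~\ref{thm:main} uses $\tau_1+\tau_\gamma\le1$ only in its last sentence, so we may take $T$ from there. If $r_t\le C\gamma_t$ for some $t\ge T$, this bound persists and gives~\eqref{eqn:rate}. Otherwise~\eqref{eqn:tail} holds. Put $\tau_0=\tau_1+\tau_\gamma-1\in(0,\tau_\gamma)$. Comparing the series with an integral gives $(t+1)^{\tau_0}r_t\ge ca\Gamma/(2\tau_0)$ for all $t\ge T$, so~\eqref{eqn:rate} fails.
\end{proof}

\section{Examples}\label{sect:examples}
Consider one agent that measures a scalar field three times, with $h_1=h_2=h_3=1$, and let the adversary add $1$ to the third measurement. Then $\lambda_{\min}(\cG_\cN)=2>1=\Delta_\cA$, and the error $u_t=x_1(t)-\theta^*$ obeys
\begin{equation}\label{eqn:example}
 u_{t+1}=u_t-\eta_t\big(2\sat(u_t/\gamma_t)+\sat((u_t-1)/\gamma_t)\big).
\end{equation}

First take $a=b=\Gamma=1$, $(\tau_1,\tau_2,\tau_\gamma)=(0.9,0.1,0.6)$, and $\theta^*=10$. These hyperparameters are admissible in~\cite{CKM}. However, $|x_1(t)|\le3\sum_{j\ge1}j^{-3/2}<9$, so the error always exceeds $1$ in magnitude. The corresponding gap in~\cite{CKM} is in its Lemma~4. As applied there, the scalar recursion of that lemma can decrease by at most a constant multiple of $\eta_t$ per step, so it need not tend to zero when $\sum_t\eta_t<\infty$. The simulation in~\cite{CKM} has $\tau_1+\tau_\gamma=0.51$ and is unaffected.

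Next take any hyperparameters with $\tau_1+\tau_\gamma\le1$. If $u_t$ were $o(\gamma_t)$, then~\eqref{eqn:example} would give $u_{t+1}-u_t=(1+o(1))\eta_t$ and hence $u_t\to\infty$, a contradiction. The order $O(\gamma_t)$ in Theorem~\ref{thm:main} therefore cannot be improved to $o(\gamma_t)$ in general.

\section{Conclusion}\label{sect:conclusion}
We derived the convergence of the field recovery algorithm of~\cite{CKM} from a one-step inequality for the total error. Under the connectivity and resilience conditions of that paper, and with $0<\tau_2<\tau_1<1$ and $\tau_\gamma>0$, the algorithm recovers every field if and only if $\tau_1+\tau_\gamma\le1$. In that case the error is eventually at most $C\gamma_t$, where $C$ does not depend on the communication graph.

\appendix
\section{Proof of Lemmas 1 and 2}
In the calculations for a fixed iteration, we drop the time index $t$.

\subsection{Proof of Lemma 1}
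\begin{proof}
Define the $P$-Lipschitz function
\[
 F(\bw)=\sum_{p\in\cN}|\bh_p^\intercal\bw|-\sum_{p\in\cA}|\bh_p^\intercal\bw| .
\]
Every real $z$ satisfies $z\sat(z/\gamma)=\min(|z|,z^2/\gamma)\ge|z|-\gamma/4$. Using this for $p\in\cN$, and $|s_p|\le1$ for $p\in\cA$, we obtain
\begin{equation}\label{eqn:inner}
 \bu^\intercal\bg\ge F(\bu)-\tfrac14P\gamma .
\end{equation}

Let $\bw$ be the orthogonal projection of $\bu$ onto $\ker\bL$, so that $\norm{\bu-\bw}=\delta$. Its $(n,m)$ entries equal $[v]_m$ for some $v\in\mathbb{R}^M$. Hence $\bh_p^\intercal\bw=h_p^\intercal v$ and $\norm{\bw}\le\sqrt N\norm{v}$. Because $|h_p^\intercal v|\le\norm{v}$,
\[
 \norm{v}\sum_{p\in\cN}|h_p^\intercal v|\ge\sum_{p\in\cN}(h_p^\intercal v)^2\ge\lambda_{\min}(\cG_\cN)\norm{v}^2 .
\]
With $\sigma_p$ equal to the sign of $h_p^\intercal v$, we also have
\[
 \sum_{p\in\cA}|h_p^\intercal v|=\Big(\sum_{p\in\cA}\sigma_ph_p\Big)^{\!\intercal}v\le\Delta_\cA\norm{v}.
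\]
Together these give $F(\bw)\ge(\lambda_{\min}(\cG_\cN)-\Delta_\cA)\norm{v}\ge c\norm{\bw}$, which is also true when $v=0$. Since $c\le\tr\cG_\cN\le P$,
\[
 F(\bu)\ge F(\bw)-P\delta\ge c(r-\delta)-P\delta\ge cr-2P\delta .
\]
Substituting into~\eqref{eqn:inner} proves the lemma.
\end{proof}

\subsection{Proof of Lemma 2}
\begin{proof}
Let $\mu$ be the smallest positive eigenvalue of $\bL$, or $\mu=1$ if $\bL=0$. Then $\bu^\intercal\bL\bu\ge\mu\delta^2$. Since $\alpha_t$, $\beta_t$, and $\alpha_t/\beta_t$ tend to zero, we may choose $T$ so that, for all $t\ge T$,
\begin{equation}\label{eqn:T}
 2\beta_t\norm{\bL}\le1,\qquad 2P\alpha_t+\frac{4P\alpha_t}{\mu\beta_t}\le\frac12,\qquad 2c\alpha_t\le C .
\end{equation}
These conditions involve neither $\theta^*$ nor the attack values. Fix $t\ge T$. The first condition and $\norm{\bL\bu}^2\le\norm{\bL}\,\bu^\intercal\bL\bu$ give
\[
 \norm{\beta\bL\bu+\eta\bg}^2\le2\beta^2\norm{\bL\bu}^2+2P^2\eta^2\le\beta\,\bu^\intercal\bL\bu+2P^2\eta^2 .
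\]
Take squared norms in~\eqref{eqn:error}, apply Lemma~\ref{lem:margin}, and complete the square in $\delta$:
\begin{align*}
 r_{t+1}^2&\le r^2-2\eta\,\bu^\intercal\bg-\beta\,\bu^\intercal\bL\bu+2P^2\eta^2\\
 &\le r^2-2c\eta r+\big(4P\eta\delta-\mu\beta\delta^2\big)+\tfrac12P\eta\gamma+2P^2\eta^2\\
 &\le r^2-2c\eta r+\frac{4P^2\eta^2}{\mu\beta}+\tfrac12P\eta\gamma+2P^2\eta^2\\
 &\le r(r-2c\eta)+P\eta\gamma .
\end{align*}
The last line uses $\eta=\alpha\gamma$ and the second condition in~\eqref{eqn:T}.

Put $R=\max(r,C\gamma)$. Then $0\le r\le R$ and $P\gamma\le cR$, and the third condition gives $R\ge2c\eta$. Therefore
\[
 r_{t+1}^2\le R(R-2c\eta)+c\eta R\le\big(R-\tfrac12c\eta\big)^2 .
\]
Since $R-\frac12c\eta\ge0$, taking square roots gives~\eqref{eqn:step}.
\end{proof}

\end{document}
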